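# ON THE RADIUS RATIO OF LIFTED CONVEX QUADRATIC RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed nonconvex rank and accuracy, the relaxation complexity of quadratic optimization is bounded in terms of the number $m$ of convex quadratic constraints, whatever the number of variables. We ask how closely $m$ such constraints can model a convex body in $\mathbb R^d$ when auxiliary variables are unlimited. One constraint gives the Löwner-John ratio $d$. We prove that the worst-case ratio is still $(1-o(1))d$ for $m=o(\ln d)$, and that it has exact order $d/\ln m$ for $d^2\le m\le e^d$. The latter lower bound also holds for $m$ second-order cone constraints of arbitrary dimensions together with a linear matrix inequality of order $m$. For centrally symmetric bodies and $d^2\le m\le e^d$, we determine the ratio up to a logarithmic factor.

**Keywords.** Banach-Mazur distance; Convex quadratic constraints; Extended formulation; Löwner-John ellipsoid.

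**2020 Mathematics Subject Classification.** 90C20, 90C22, 52A27.

## 1. Introduction

Consider the feasible region
$$
\Omega=\left\{z\in\mathbb R^n:\ s_i(z):=\varsigma_i+a_i^Tz-z^TA_iz\ge0,\ i=1,\dots,m\right\},\tag{1.1}
$$
where $A_i\succeq0$, the set $\Omega$ is bounded, and some point satisfies all the inequalities strictly.

Building on Vavasis [14], Zhang and Xia [16] minimize over $\Omega$ a quadratic function $f$ with $q$ negative eigenvalues by placing $\Omega$ between two homothetic ellipsoids. The ratio of the outer radius to the inner one controls how many convex subproblems are solved. It is $n$ for the Löwner-John pair. For the Dikin pair it is $\sqrt{m^2+m}$, recently sharpened to $m$ [17]. With the Dikin pair, $\lceil\sqrt{(m^2+m)q/\varepsilon}\,\rceil^q$ subproblems give an error of at most $\varepsilon(f_{\max}-f_{\min})$.

This bound charges for constraints but not for variables. It therefore holds over every affine image $L=\pi(\Omega)$, since composing $f$ with $\pi$ preserves its range and does not increase $q$. Let $\mathcal Q_m$ be the family of all such images, with at most $m$ constraints and with $n$ arbitrary. The members of $\mathcal Q_1$ are ellipsoids. This suggests a question that does not appear to have been studied:

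*How much does the radius ratio improve if the two ellipsoids are replaced by two homothetic members of $\mathcal Q_m$?*

For a convex body $K\subset\mathbb R^d$ and a family $\mathcal F$, define
$$
R(K,\mathcal F)=\inf\left\{R>0:\ K\subseteq L\subseteq RK-p\ \text{ for some } L\in\mathcal F,\ p\in\mathbb R^d\right\}.
$$
The corresponding pair is $(L+p)/R\subseteq K\subseteq L$, and $1/R$ plays the role of $\rho$ in [16]. Let $R(d,m)$ be the supremum of $R(K,\mathcal Q_m)$ over all convex bodies in $\mathbb R^d$. John's theorem gives $1\le R(d,m)\le R(d,1)=d$.

Earlier work concerns linear constraints. Polytopes with $m\ge d^2$ vertices achieve the ratio $O(1+d/\ln m)$, see Naszódi [11], and Barvinok [1] obtained smaller ratios for symmetric bodies. Huang and Rudelson [8] proved a lower bound of order $d/\ln m$ for polytopes with $m$ vertices or facets, when the homothety is centered at the barycenter. The closest result is due to Litvak, Rudelson and Tomczak-Jaegermann [10], who answered a question of Barvinok and Veomett [2]. They found a symmetric body whose ratio to every projection of a polytope with $m$ facets is at least of order $\sqrt{d/\ln(2m\ln(2m)/d)}$.

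The proof in [10] counts the possible formulations, as does the semidefinite lower bound in [6]. Such a count needs a bound on the number of parameters, which $\mathcal Q_m$ does not have. The polyhedral approximation of quadratic constraints in [3] does not help either, since its size grows with $n$.

In this paper, we prove that
$$
R(d,m)=(1-o(1))\,d\quad\text{if } m=o(\ln d),\qquad\qquad R(d,m)=\Theta\!\left(\frac d{\ln m}\right)\quad\text{if } d^2\le m\le e^d .
$$
Our main contribution is the lower bound in the second formula. It holds for every $m\ge 2$ and for the larger family $\mathcal C_m$ of affine images of strictly feasible sets
$$
\left\{z\in\mathbb R^n:\ \mathcal A_0(z)\succeq0,\quad \mathcal A_i(z)\in\mathbb L_i,\ i=1,\dots,m\right\}.\tag{1.2}
$$
Here the $\mathcal A_i$ are affine, $\mathcal A_0(z)$ is a symmetric matrix of order $m$, and the $\mathbb L_i$ are second-order cones of arbitrary dimensions. We have $\mathcal Q_m\subseteq\mathcal C_m$, because $\|Bz\|^2\le\ell(z)$ is equivalent to $\|(2Bz,\ell(z)-1)\|\le\ell(z)+1$. Even for projections of polytopes, the result raises the bound of [10] to the sharp order for general bodies in the range above.

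The proof uses the factorization of slack matrices [7, 15] and tests it against one matrix, as in the hyperplane separation bound [13] and the pseudo-densities of [9]. It also borrows the empirical approximation of zonoids [4] and the idea of rescaling a factorization [6]. Our treatment of second-order cones is related to the simulation of inner products with bounded communication [12]. The new step is to restrict a truncated positive kernel to two random subsets of the cube.

Section 2 treats few constraints, Section 3 treats arbitrarily many, and Section 4 lists what remains open.

Below, $d\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\langle\cdot,\cdot\rangle$ is the associated inner product. A second-order cone is a set $\{(g_0,g'):\|g'\|\le g_0\}$. The indicator of a condition is written $\mathbf 1[\cdot]$.

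## 2. A SIMPLEX BASED LOWER BOUND

We first show that a few constraints do asymptotically no better than one.

Let $K\subset\mathbb R^d$ be a simplex with barycentric coordinates $\beta_1,\dots,\beta_{d+1}$. Suppose that $K\subseteq L\subseteq RK-p$, where $L=\pi(\Omega)$ and $\Omega$ is given by (1.1). Put $\varepsilon_j=-\min_L\beta_j\ge0$. The minima of the $\beta_j$ over $RK-p$ add up to $1-R$, so
$$
R\ge1+\sum_{j=1}^{d+1}\varepsilon_j.\tag{2.1}
$$

The function $\ell_j(z)=\beta_j(\pi z)+\varepsilon_j$ attains its minimum $0$ over $\Omega$ at some point $z_j^*$. Let $\lambda_j\in\mathbb R^m_+$ be a vector of KKT multipliers there, and write $s=(s_1,\dots,s_m)^T$. The Lagrangian $\ell_j-\lambda_j^Ts$ and its gradient vanish at $z_j^*$. Hence
$$
\ell_j(z)=\lambda_j^Ts(z)+\|z-z_j^*\|_j^2\quad\text{for all }z\in\mathbb R^n,\qquad\text{where } \|u\|_j^2:=\sum_i\lambda_{ji}u^TA_iu.\tag{2.2}
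$$

Choose $z_l\in\Omega$ that projects to the $l$-th vertex of $K$. Let $Z$ be the convex hull of these points, and define a seminorm on $\mathbb R^m$ by
$$
|\lambda|_*=\max\left\{|\lambda^Ts(2z-z')|:\ z,z'\in Z\right\}.
$$
Let $J=\{j:\varepsilon_j\le1\}$. For $j\in J$ and $z\in Z$ we have $0\le\ell_j(z)\le2$, so (2.2) gives $\|z-z_j^*\|_j\le\sqrt2$. At a point $2z-z'$, therefore, $\ell_j$ lies in $[-2,4]$ and the last term of (2.2) lies in $[0,18]$. Thus $|\lambda_j|_*\le20$.

Fix $\delta\in(0,1)$ and take a maximal $\delta$-separated subfamily of $(\lambda_j)_{j\in J}$. By comparing volumes in the quotient by the kernel of $|\cdot|_*$, it has at most $(41/\delta)^m$ members. So $J$ splits into at most $(41/\delta)^m$ groups $G$, each having a vector $\bar\lambda\ge0$ with $|\lambda_j-\bar\lambda|_*\le\delta$ for all $j\in G$.

For one group $G$, let $\bar z$ be the mean of the points $z_j$, $j\in G$, and put $z_j'=2\bar z-z_j$. The reflected points have the same mean and covariance as the original ones. Since every $s_i$ is quadratic,
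$$
\sum_{j\in G}s(z_j')=\sum_{j\in G}s(z_j)\ge0 .
$$
On the other hand, (2.2) yields
$$
\varepsilon_j+\frac2{|G|}-1=\ell_j(z_j')\ge\lambda_j^Ts(z_j')\ge\bar\lambda^Ts(z_j')-\delta .
$$
Summing over $G$ gives $\sum_{j\in G}\varepsilon_j\ge(1-\delta)|G|-2$. We add these inequalities, use $\varepsilon_j>1$ for $j\notin J$, and apply (2.1). This proves the following result.

**Theorem 2.1.** *For every $d$-dimensional simplex $K$, every $m\ge1$ and every $\delta\in(0,1)$,*
$$
R(K,\mathcal Q_m)\ge(1-\delta)d-2(41/\delta)^m .
$$
*In particular, $R(d,m)=(1-o(1))d$ as $d\to\infty$ with $m=o(\ln d)$.*

**Remark 2.2.** The simplex has dimension $d$ and $d+1$ constraints. On it, both the Löwner-John pair and the Dikin pair are thus asymptotically optimal among all pairs defined by $o(\ln d)$ convex quadratic constraints, in any number of variables.

**Remark 2.3.** The simplex is no longer hard when $m\gg\sqrt d$. Let $d+1=b^2$ with $b$ prime, index the $\beta_j$ by the plane $\mathbb F_b^2$, and choose $r\le b$ nonvertical slopes. Require the sum of the $\beta_j$ along each line of these slopes to be nonnegative, and let $\sigma_j$ be the total of the $r$ such sums through $j$. For each vertical line $V$, require
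$$
\sum_{j\in V}(\sigma_j-r\beta_j)^2\le r .
$$
At a vertex of $K$ the left side is $0$ or $r$, so these $(r+1)b$ constraints are valid for $K$. They imply $\beta_j\ge-1/\sqrt r$, which gives the ratio $1+(d+1)/\sqrt r$. Larger values of $m$ therefore call for a different body.

## 3. A RANDOM POLYTOPE BASED LOWER BOUND

Call $S$ a *slack matrix* of $L$ if $S_{jl}=\ell_j(\xi_l)$ for finitely many points $\xi_l\in L$ and affine functions $\ell_j$ that are nonnegative on $L$. We construct a matrix that is not a slack matrix of any member of $\mathcal C_m$, and then build convex bodies from it.

Let $L$ be the image of (1.2) under $\pi$. By strict feasibility and conic duality [5, Section 5.9], there are $\kappa_j\ge0$, $f_{ij}\in\mathbb L_i$ and $U_j\succeq0$ such that
$$
\ell_j(\pi z)=\kappa_j+\sum_{i=1}^mf_{ij}^T\mathcal A_i(z)+\langle U_j,\mathcal A_0(z)\rangle\qquad\text{for all }z .
$$
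Evaluating at preimages of the $\xi_l$, we see that every slack matrix of $L$ has the form
$$
S=M^0+M^1+\dots+M^{m+1}.\tag{3.1}
$$
The matrix $M^0$ is of *semidefinite type*: its entries are $\langle U_j,V_l\rangle$ with $U_j,V_l\succeq0$ of order $m$. The others are of *Lorentz type*: their entries are $f_j^Tg_l$ with $f_j,g_l$ in a second-order cone. This includes the term $\kappa_j$, for which $f_j=(\kappa_j,0)$ and $g_l=(1,0)$. All the summands are entrywise nonnegative.

*A truncated kernel.* Fix an integer $k$ with
$$
k\le d,\qquad 2^k\ge2^{13}m^2d,\tag{3.2}
$$
and set
$$
\eta=2^{-k},\qquad D=\sum_{i=0}^k\binom di,\qquad N=D^6 .
$$
Note that $\max\{m^2,1/\eta,2^{13}\}\le D\le2^d$. For $T\subseteq\{1,\dots,d\}$, let $\chi_T(x)$ be the product of the coordinates of $x\in\{\pm1\}^d$ indexed by $T$. Define
$$
w(y,x)=\sum_{|T|\le k}2^{-|T|}\chi_T(y)\chi_T(x).
$$
Without the restriction $|T|\le k$, this sum is a product of $d$ factors, each equal to $1/2$ or $3/2$. The full kernel is therefore positive.

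Let $\mathcal B$ be the set of positive semidefinite matrices of order $m$ with trace at most $1$. For $V:\{\pm1\}^d\to\mathcal B$, put $\hat V_T=\mathbb E[V(x)\chi_T(x)]$ with $x$ uniform. Parseval's identity gives $\sum_T\|\hat V_T\|^2\le1$. For two such maps $U,V$, positivity of the full kernel and of $\langle U(y),V(x)\rangle$ gives $\sum_T2^{-|T|}\langle\hat U_T,\hat V_T\rangle\ge0$. Bounding the terms with $|T|>k$ by the Cauchy-Schwarz inequality, we obtain
$$
\sum_{|T|\le k}2^{-|T|}\langle\hat U_T,\hat V_T\rangle\ge-\eta.\tag{3.3}
$$

*Sampling.* Draw $x_1,\dots,x_N,y_1,\dots,y_N$ independently and uniformly from $\{\pm1\}^d$. The tuples $(\hat V_T)_{|T|\le k}$ form a compact convex subset $\mathcal Z$ of the unit ball in a space of dimension at most $m^2D$. Its support function at $H=(H_T)_{|T|\le k}$ is $\mathbb EF_H(x)$, where
$$
F_H(x)=\max_{V\in\mathcal B}\Big\langle V,\sum_{|T|\le k}H_T\chi_T(x)\Big\rangle .
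$$
For unit vectors $H,H'$, we have $0\le F_H\le\sqrt D$ and $|F_H-F_{H'}|\le\sqrt D\|H-H'\|$.

Take a net of the unit sphere with mesh $\eta/(4\sqrt D)$, and apply Hoeffding's inequality with deviation $\eta/2$ at each point of the net. It follows that
$$
\frac1N\sum_{l=1}^NF_H(x_l)\le\mathbb EF_H+\eta\quad\text{for all unit }H,\tag{3.4}
$$
except with probability at most
$$
\big(12\sqrt D/\eta\big)^{m^2D}e^{-N\eta^2/(2D)}\le\exp\left(D^2\ln(12D^{3/2})-D^3/2\right)<\tfrac18 .
$$
The same statement holds for the sample $y_1,\dots,y_N$.

Next define $N\times N$ matrices by
$$
W_{jl}=\frac{w(y_j,x_l)}{N^2},\qquad S^*_{jl}=\frac14-\frac{y_j^Tx_l}d .
$$
Orthogonality of the $\chi_T$ gives $\mathbb E\langle W,S^*\rangle=\frac14-\frac12$. The variables $w(y_j,x_l)S^*_{jl}$ are bounded by $2D$ in absolute value, and two of them are independent unless they share $j$ or $l$. So $\langle W,S^*\rangle$ has variance at most $8D^2/N$. By Chebyshev's inequality,
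$$
\langle W,S^*\rangle\le-\tfrac18,\tag{3.5}
$$
except with probability at most $512D^2/N<1/8$. Finally, Hoeffding's inequality gives
$$
|y_j^Tx_l|\le6\sqrt{d\ln D}\quad\text{for all }j,l,\tag{3.6}
$$
except with probability at most $2N^2D^{-18}<1/8$. We fix samples for which all four events hold.

Let $U_j,V_l\in\mathcal B$ be arbitrary, and put
$$
\mu_T=\frac1N\sum_jU_j\chi_T(y_j),\qquad\nu_T=\frac1N\sum_lV_l\chi_T(x_l),\qquad |T|\le k.
$$
By (3.4), $\langle H,\nu\rangle\le\mathbb EF_H+\eta$ for every unit $H$. Hence $\nu$ is within distance $\eta$ of $\mathcal Z$, and so is $\mu$. Together with (3.3), this shows that
$$
\sum_{j,l}W_{jl}\langle U_j,V_l\rangle=\sum_{|T|\le k}2^{-|T|}\langle\mu_T,\nu_T\rangle\ge-\eta-2\eta-\eta^2\ge-4\eta.\tag{3.7}
$$
Taking multiples of a fixed rank-one projection, we get in particular
$$
\sum_{j,l}W_{jl}\alpha_j\beta_l\ge-4\eta\quad\text{for all }\alpha,\beta\in[0,1]^N.\tag{3.8}
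$$

*Matrices of semidefinite type.* Suppose that $M_{jl}=\langle U_j,V_l\rangle\le\Delta$ for all $j,l$, and that $M\ne0$. Compress all the matrices to the sum of the ranges of the $V_l$. Let $\bar V\succ0$ maximize the determinant over the convex hull of the $V_l$. After a congruence of the $V_l$ and the inverse congruence of the $U_j$, we may assume that $\bar V=I$.

First-order optimality gives $\operatorname{tr}V_l\le\operatorname{tr}I\le m$. Moreover, $\operatorname{tr}U_j=\langle U_j,\bar V\rangle\le\Delta$. Padding with zeros and applying (3.7), we obtain
$$
\langle W,M\rangle\ge-4m\Delta\eta.\tag{3.9}
$$

*Matrices of Lorentz type.* Suppose that $M_{jl}=f_j^Tg_l\le\Delta$ for all $j,l$. We claim that, whatever the dimension of the cone,
$$
\langle W,M\rangle\ge-336\,d\,\Delta\eta.\tag{3.10}
$$
Let $\bar g$ maximize $g_0^2-\|g'\|^2$ over the convex hull of the $g_l$. If the maximum is zero, the $g_l$ lie on one ray. Then $M_{jl}=\Delta\alpha_j\beta_l$ with $\alpha,\beta\in[0,1]^N$, and (3.8) suffices.

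Otherwise, apply a scaled Lorentz transformation to the $g_l$ and its inverse transpose to the $f_j$, so that $\bar g=(1,0)$. First-order optimality shows that the first coordinate of each $g_l$ is at most $1$. The first coordinate of $f_j$ is $f_j^T\bar g\le\Delta$. We can thus write
$$
f_j=\Delta\alpha_j(1,-u_j),\qquad g_l=\beta_l(1,v_l),
$$
with $\alpha_j,\beta_l\in[0,1]$ and $\|u_j\|,\|v_l\|\le1$. Two extra coordinates make all the $u_j$ and $v_l$ unit vectors without changing $u_j^Tv_l$. For a standard Gaussian vector $\gamma$, it follows that
$$
M_{jl}=\frac\Delta2\alpha_j\beta_l\|u_j-v_l\|^2=\frac\Delta2\alpha_j\beta_l\,\mathbb E\,(\gamma^Tu_j-\gamma^Tv_l)^2 .
$$

Let $\Gamma$ be the largest of the $2N$ numbers $|\gamma^Tu_j|$ and $|\gamma^Tv_l|$. For $a,b\in[-\Gamma,\Gamma]$,
$$
(a-b)^2=2\iint_{-\Gamma\le t<t'\le\Gamma}\big(\mathbf 1[a<t]\,\mathbf 1[b>t']+\mathbf 1[a>t']\,\mathbf 1[b<t]\big)\,dt\,dt' .
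$$
The domain has area $2\Gamma^2$. For fixed $\gamma,t,t'$, inequality (3.8) applies to each of the two products after multiplication by $\alpha_j\beta_l$. Therefore $\langle W,M\rangle\ge-16\Delta\eta\,\mathbb E\Gamma^2$. By Jensen's inequality,
$$
e^{\mathbb E\Gamma^2/4}\le\mathbb E e^{\Gamma^2/4}\le2\sqrt2\,N .
$$
Since $N\le2^{6d}$, we get $\mathbb E\Gamma^2\le21d$, and (3.10) follows.

Now suppose that $S^*$ had the form (3.1). Every summand would have entries at most $\Delta=5/4$. Then (3.9), (3.10) and (3.2) would give
$$
\langle W,S^*\rangle\ge-\tfrac54\big(4m+336(m+1)d\big)\eta\ge-845\,md\,\eta>-\tfrac18,
$$
contrary to (3.5). Using $\ln D\le k\ln(ed/k)$ in (3.6), we arrive at the following theorem.

**Theorem 3.1.** *Let $d,m,k$ satisfy (3.2), and let $\tau\ge6\sqrt{(k/d)\ln(ed/k)}$. There are finitely many vectors $x_l,y_j\in\{\pm1\}^d$ such that $|y_j^Tx_l|\le\tau d$ for all $j,l$, while $\big(\frac14-y_j^Tx_l/d\big)_{j,l}$ is not a slack matrix of any member of $\mathcal C_m$, in any dimension.*

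The value $\tau=1/12$ is admissible whenever $d\ge2^{16}k$. With the vectors of Theorem 3.1, form the centrally symmetric polytope
$$
P=\left\{x\in[-1,1]^d:\ |y_j^Tx|\le\tau d\ \text{ for all }j\right\}.\tag{3.11}
$$
It contains every $x_l$, and the functions $\frac14-y_j^Tx/d$ are nonnegative on $P/(4\tau)$. Consequently,
$$
\text{no }L\in\mathcal C_m\text{ satisfies }\ P\subseteq L\subseteq P/(4\tau).\tag{3.12}
$$
Take $k=\lfloor d/2^{16}\rfloor$, $\tau=1/12$, and the largest $m$ allowed by (3.2). As the families $\mathcal C_m$ are nested, we obtain an exponential bound.

**Corollary 3.2.** *For all sufficiently large $d$, there is a centrally symmetric polytope $P\subset\mathbb R^d$ such that $P\subseteq L\subseteq3P$ with $L\in\mathcal C_m$ requires $m\ge e^{cd}$.*

**Remark 3.3.** A relaxation $L\supseteq P$ lies in $3P$ exactly when it estimates the minimum over $P$ of every linear function $f$ within $f_{\max}-f_{\min}$. Thus even the accuracy $\varepsilon=1$ can require exponentially many convex quadratic constraints, however many variables are added.

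Next let $d\le m\le e^d$ and $k=\lceil\log_2(2^{13}m^2d)\rceil$, so that $\ln m\le k\le C\ln m$. If $k\le d$, define $P$ with the least admissible $\tau$. The inclusions $P\subseteq L\subseteq RP-p$ imply $p\in RP$, and hence $L\subseteq2RP$. By (3.12), $R>1/(8\tau)$. If $k>d$, then $d/\ln m\le C$, and the trivial bound $R\ge1$ is enough. In both cases we have the following estimate.

**Corollary 3.4.** *For $d\le m\le e^d$, there is a centrally symmetric polytope $P\subset\mathbb R^d$ with*
$$
R(P,\mathcal Q_m)\ge R(P,\mathcal C_m)\ge c\,\sqrt{\frac d{\ln m\cdot\ln(ed/\ln m)}} .
$$

**Remark 3.5.** For $1\le k\le d$, every symmetric body has ratio $O(\sqrt{d/k})$ to a polytope with at most $8\binom{d+k}k$ vertices [1]. A polytope with $m$ vertices is an image of a simplex with $m$ facets, so it belongs to $\mathcal Q_m$. Take $k=\lfloor c\ln m/\ln(ed/\ln m)\rfloor$, or use John's ellipsoid if this number is zero. This shows that Corollary 3.4 is sharp up to a factor $O(\ln(ed/\ln m))$. For symmetric bodies and linear constraints alone, the bound of [10] is slightly stronger than Corollary 3.4.

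Without symmetry, the logarithmic gap can be closed by joining many low-dimensional copies of $P$. Let $m\ge1$ be arbitrary and set
$$
k=2\left\lceil\log_2(2^{29}m^2)\right\rceil,\qquad h=2^{16}k,\qquad r=\left\lfloor\frac d{h+1}\right\rfloor .
$$
Since $2^{k/2}\ge2^{29}m^2$ and $2^{k/2}\ge k$, condition (3.2) holds with $h$ in place of $d$. Let $x_l,y_j\in\{\pm1\}^h$ and $P\subset\mathbb R^h$ be given by Theorem 3.1 and (3.11), with $\tau=1/12$. If $r\ge1$, define the $d$-dimensional polytope
$$
K=\Big\{(t_1,\xi^1,\dots,t_r,\xi^r):\ t_i\ge0,\ \sum_{i=1}^rt_i\le1,\ \xi^i\in t_iP\Big\}\times[0,1]^{d-r(h+1)} .
$$
The linear functions $\varphi_{ij}=t_i/12-y_j^T\xi^i/h$ satisfy $0\le\varphi_{ij}\le t_i/6$ on every positive multiple of $K$.

Suppose that $K\subseteq L\subseteq RK-p$ with $L\in\mathcal C_m$ and $R\le r$. Since $0\in K$, we have $p\in RK$. Hence some block $i$ has $t_i(p)\le R/r\le1$. For this $i$, every $j$ and every $\xi\in L$,
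$$
\varphi_{ij}(\xi)=\varphi_{ij}(\xi+p)-\varphi_{ij}(p)\ge-\tfrac16 .
$$
So the functions $\ell_j=\varphi_{ij}+\frac16$ are nonnegative on $L$. Consider the point of $K$ whose $i$-th block is $(1,x_l)$ and whose other coordinates vanish. The value of $\ell_j$ there is $\frac14-y_j^Tx_l/h$, which contradicts Theorem 3.1.

Thus $R(K,\mathcal C_m)\ge r$. When $r=0$, take any $d$-dimensional polytope $K$. In either case,
$$
R(K,\mathcal C_m)\ge\max\{1,r\}\ge\frac d{2(h+1)}\ge\frac{c\,d}{\ln(2m)} .
$$

For the matching upper bound, we use the following result of [11]. Let $K\subset\mathbb R^d$ be a convex body with centroid $0$, let $\vartheta\in(0,1)$, and put $\omega=e(1-\vartheta)^{-d}$. Then some polytope with at most $Cd\,\omega\ln\omega$ vertices lies between $\vartheta K$ and $K$.

For $d^2\le m\le e^d$, choose $\vartheta=\ln m/(16d)$. Then $\omega\le em^{1/8}$, so the polytope has at most $Cm^{3/4}$ vertices. It belongs to $\mathcal Q_m$ once $m$ exceeds an absolute constant, and it gives the ratio $16d/\ln m$. For smaller $m$, John's ellipsoid gives the ratio $d\le Cd/\ln m$. The two bounds together are our main result.

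**Theorem 3.6.** *For all $d\ge2$ and $m\ge1$, there is a $d$-dimensional polytope $K\subset\mathbb R^d$ with*
$$
R(K,\mathcal Q_m)\ge R(K,\mathcal C_m)\ge\frac{c\,d}{\ln(2m)} .
$$
*If $d^2\le m\le e^d$, then*
$$
\frac{c\,d}{\ln m}\le R(d,m)\le\frac{C\,d}{\ln m}.
$$

## 4. Conclusion

A dimension-free bound on the relaxation complexity makes it attractive to trade constraints for variables. We have measured what this trade can do for the radius ratio in the worst case. With $o(\ln d)$ convex quadratic constraints, the Löwner-John ratio cannot be improved asymptotically. With $d^2\le m\le e^d$ constraints, it improves by a factor of order $\ln m$, which polytopes with $m$ vertices already achieve.

Two gaps remain. For $m$ between the orders $\ln d$ and $d^2$, we have only located $R(d,m)$ between $cd/\ln(2m)$ and $d$. For symmetric bodies, the upper and lower bounds differ by a factor of order $\ln(ed/\ln m)$. The polytopes of Section 3 are random and the constants are large, so explicit examples would also be of interest.
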